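\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[english]{babel}

\numberwithin{equation}{section}

\newtheorem{con}{Convention}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\done}{\begin{flushright}$\square$\end{flushright}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Sharp singularity bounds for the vector Dyson equation: staircases with unequal blocks and non-symmetric matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize
\begin{center}
\textbf{Abstract}
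\end{center}
Let $S$ be a symmetric critical staircase made of $n\times n$ blocks of equal size. Kolupaiev proved that the largest components of the solution of $-1/m=z+Sm$ grow as $|z|^{-\frac{n-1}{n+1}}$ at zero, uniformly in the block size. We let the block sizes $N_k$ differ by a factor of at most $R$, keeping the anti-diagonal blocks square and the entries of block $(j,k)$ on the scale $1/\max(N_j,N_k)$. We determine the largest possible size of $m(i\eta)$ for all $\eta\le1$ and $R\ge1$, up to constants independent of both. For $n\ge4$ the exponent $\frac{n-1}{n+1}$ is not uniform in the sizes. The optimal uniform exponent is $1-\theta_n$, where $\theta_n=2^{-(n-1)/2}$ for odd $n$ and $\theta_n=\frac43\,2^{-n/2}$ for even $n$. We then characterize the sets of exponents in $(-1,1)$ that occur at zero for non-negative, not necessarily symmetric, $n\times n$ matrices. In this class $1-\theta_n$ is the largest exponent with which the density of states can diverge at zero. If a real potential and an arbitrary energy are allowed, the largest exponent is $1-2^{-\lfloor n/2\rfloor}$.

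}

\section{Set-up and main results.}

Let $H$ be a large Hermitian random matrix whose entries are centred and independent up to symmetry, and let $S=(s_{x,y})$ be the matrix of their variances. The standard deterministic approximation to the diagonal of $(H-z)^{-1}$ is given by the vector Dyson equation (VDE)
\begin{equation}
-\frac1m=z+Sm.
\label{VDE}
\end{equation}
Here $z$ and all components of $m$ lie in the upper half-plane $\mathbb H$. For every square matrix $S$ with non-negative entries, symmetric or not, the solution exists and is unique, and $m_x$ is the Stieltjes transform of a compactly supported probability measure $\mu_x$, see \cite{AEK} and \cite[Theorem 2.1]{HSX}. The number $\mu_x([-E,E])$ predicts the total weight that the eigenvectors of $H$ with eigenvalues in $[-E,E]$ put on the coordinate $x$.

Kolupaiev \cite[Theorem 1.5]{Kol} studied staircases consisting of $n\times n$ non-constant blocks of size $N\times N$. He showed that near zero the components of $m$ in the $k$-th block have order $|z|^{1-\frac{2k}{n+1}}$, with constants independent of $N$. Thus the largest of the numbers $\mu_x([-E,E])$ has order $E^{\frac2{n+1}}$. We ask how much of this uniformity remains when the blocks have different sizes. Throughout we write $\hat k:=n+1-k$.

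\begin{assump}\label{assump}
Let $n\ge2$ and $0<\mathfrak c\le\mathfrak C$. The index set is divided into non-empty parts $I_1,\ldots,I_n$ of sizes $N_1,\ldots,N_n$, with $N_k=N_{\hat k}$. The matrix $S$ is symmetric with non-negative entries, and for $x\in I_j$, $y\in I_k$:
\begin{enumerate}
\item $s_{x,y}=0$ if $j+k>n+1$;
\item $s_{x,y}\le\mathfrak C/\max(N_j,N_k)$;
\item $s_{x,y}\ge\mathfrak c/\max(N_j,N_k)$ if $j+k\in\{n,n+1\}$.
\end{enumerate}
\end{assump}

The condition $N_k=N_{\hat k}$ keeps the zero blocks critical. The scale $1/\max(N_j,N_k)$ is the largest one on which a constant block and its transpose both have bounded row sums. The matrices of \cite[Theorem 1.5]{Kol} satisfy Assumption \ref{assump} with $N_1=\ldots=N_n$.

\begin{con}
Under Assumption \ref{assump} the letters $c,C$ stand for positive quantities depending only on $n,\mathfrak c,\mathfrak C$, not necessarily the same at each occurrence.
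\end{con}

\begin{defin}
Put $\ell:=\frac{n-1}2$, $\ell_-:=\lfloor\ell\rfloor$, $\ell_+:=\lceil\ell\rceil$ and
\begin{equation}
\theta_n:=\frac{2}{2^{\ell_-}+2^{\ell_+}},\qquad\text{so that}\quad (\theta_1,\theta_2,\ldots)=\left(1,\tfrac23,\tfrac12,\tfrac13,\tfrac14,\tfrac16,\tfrac18,\ldots\right).
\end{equation}
For $E>0$ and $R\ge1$ let
\begin{equation}
\Phi_n(E,R):=\min\left\{E^{\theta_n},\ \min_{j=0,\ldots,\ell_-}\left(E\,R^{\ell-j}\right)^{\frac1{2^j+\ell-j}}\right\}.
\label{Phi}
\end{equation}
\end{defin}

The first main result says that $\Phi_n$ is the exact worst case.

\begin{theorem}\label{t_main}
Let $0<E\le1$ and $R\ge1$.
\begin{enumerate}
\item If Assumption \ref{assump} holds and $\max_kN_k\le R\min_kN_k$, then for every index $x$
\begin{equation}
\mu_x([-E,E])\le 2E\,|m_x(iE)|\le C\,\Phi_n(E,R).
\label{f_upper}
\end{equation}
\item For every $N\in\mathbb N$ there are sizes $N_k=N_{\hat k}\in[N,RN]$ such that every matrix satisfying Assumption \ref{assump} with these sizes has
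\begin{equation}
\frac1{N_n}\sum_{x\in I_n}\mu_x([-E,E])\ge c\,\Phi_n(E,R).
\label{f_lower}
\end{equation}
\end{enumerate}
\end{theorem}

We have $\Phi_n(E,1)=E^{\frac2{n+1}}$ for $E\le1$, in agreement with \cite{Kol}. For $n\ge3$, fixed $R$ and small $E$ this is multiplied by $R^{\frac{n-3}{n+1}}$. As $R$ grows, $\Phi_n$ passes through a sequence of other power laws. For example,
\begin{align*}
\Phi_4(E,R)&=\min\left\{R^{1/5}E^{2/5},\,E^{1/3}\right\},\\
\Phi_7(E,R)&=\min\left\{R^{1/2}E^{1/4},\,R^{1/5}E^{1/5},\,E^{1/8}\right\}.
\end{align*}
The sizes in Theorem \ref{t_main}(2) depend on $E$. The last power law, however, is exhibited by a single matrix over an arbitrarily long range of scales.

\begin{cor}\label{cor_geom}
Let $N,L\in\mathbb N$ and let Assumption \ref{assump} hold with $N_k=N_{\hat k}=NL^{k-1}$ for $k\le\lceil n/2\rceil$. Then
\begin{equation}
c\,\eta^{-(1-\theta_n)}\le\max_x|m_x(i\eta)|\le C\,\eta^{-(1-\theta_n)},\qquad L^{-1}\le\eta\le1.
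\end{equation}
The upper bound holds under Assumption \ref{assump} for all sizes and all $\eta\in(0,1]$.
\end{cor}

So the best exponent that is uniform in the block sizes is $1-\theta_n$. It exceeds $\frac{n-1}{n+1}$ for every $n\ge4$ and is exponentially close to $1$. The effect is carried by the small blocks, and the average of all $\mu_x$ still obeys the bound $CE^{\frac2{n+1}}$ (Remark \ref{rem_dos}). These statements concern the imaginary axis and the masses of intervals. We do not claim pointwise bounds on the densities that are uniform in the sizes.

\medskip
If the blocks are constant, \eqref{VDE} reduces to an equation of the same form with $n$ components. For unequal sizes its matrix is not symmetric, and some of its entries tend to zero as $L\to\infty$ in Corollary \ref{cor_geom}. It is therefore natural to ask which singularities an \emph{arbitrary} non-negative $n\times n$ matrix can produce. This class also contains the equations for the Green functions of rooted trees with $n$ cone types \cite{KLW,HSX}.

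For such a matrix the solution is algebraic. By Lemma \ref{l_puiseux} below there are $c_k>0$ and rational \emph{exponents} $f_k\in[-1,1]$ with
\begin{equation}
m_k(z)=ic_k(-iz)^{-f_k}(1+o(1)),\qquad z\to0,\ z\in\mathbb H,
\label{f_exponents}
\end{equation}
where the principal branch of the power is used. The measure $\mu_k$ has an atom at zero exactly when $f_k=1$. For all but finitely many $E$ we can define $\rho_k(E):=\frac1\pi\im m_k(E+i0)$ and the density of states $\rho:=\frac1n\sum_k\rho_k$.

\begin{defin}
A finite set $F\subset(-1,1)$ is called \emph{mediated} if each of its points is the midpoint of two distinct points of $F\cup\{-1,1\}$. It is called \emph{symmetric} if $F=-F$.
\end{defin}

\begin{theorem}\label{t_class}
\begin{enumerate}
\item For every non-negative $n\times n$ matrix the set $\{f_1,\ldots,f_n\}\cap(-1,1)$ is symmetric and mediated.
\item Every symmetric mediated set with $n\ge1$ points is the set of exponents of an $n\times n$ matrix with entries in $\{0,1\}$ which has ones on the anti-diagonal and zeros below it.
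\end{enumerate}
\end{theorem}

The exponents found in \cite{Kol} form the simplest mediated set, an arithmetic progression.

\begin{cor}\label{cor_degree}
Consider non-negative $n\times n$ matrices for which no $\mu_k$ has an atom at zero, and put $\sigma:=\max_kf_k$. Then $\rho(E)|E|^{\sigma}$ has a finite positive limit as $E\to0$. For given $n$ the largest possible value of $\sigma$ is $1-\theta_n$. As $n$ varies, the possible values of $\sigma$ are exactly $0$ and the rational numbers in $[\frac13,1)$.
\end{cor}

Finally, we allow atoms, other energies and a potential $a\in\mathbb R^n$. The facts quoted after \eqref{VDE} remain true for the equation
\begin{equation}
-\frac1m=z-a+Sm.
\label{VDEa}
\end{equation}

\begin{theorem}\label{t_energy}
For every non-negative $n\times n$ matrix $S$, every $a\in\mathbb R^n$ and every $E_0\in\mathbb R$ the density of states of \eqref{VDEa} satisfies
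\begin{equation}
\rho(E)=O\left(|E-E_0|^{-1+2^{-\lfloor n/2\rfloor}}\right),\qquad E\to E_0,\ E\ne E_0,
\end{equation}
with a constant depending on $S$, $a$ and $E_0$. If $a=0$ and $E_0=0$, then $2^{-\lfloor n/2\rfloor}$ may be replaced by $\theta_n$. Both exponents are optimal for every $n$.
\end{theorem}

The closest earlier work, besides \cite{Kol}, is that of Kr\"uger and Renfrew \cite{KR}. For a symmetric $n\times n$ matrix with no atom at zero they proved that $\sigma=d/(d+2)$, where $d\le n-1$ is the length of a longest chain read off from the zero pattern. The same exponents occur for centred matrix semicircular elements, see \cite{Kar} and the references there, and microscopic limits at the singularity are studied in \cite{EK}. In these works the blocks have equal size and $1-\sigma\ge\frac2{n+1}$. Examples in which a small block spoils uniform bounds on $m$ away from zero appear in \cite{AEK}. For irreducible non-symmetric $S$, Huang, Su and Xu \cite{HSX} showed that $m$ blows up at only finitely many energies. Their results on the shape of singularities concern energies where $m$ stays bounded.

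Several ideas are borrowed. Subtracting the equations of the blocks $k$ and $\hat k$ is the basic step of \cite{Kol,KR}. The midpoint relation in Theorem \ref{t_class} is what remains of the min-max averaging of \cite{KR} without symmetry. Puiseux expansions and the normalization of the linearized equation to a Markov matrix are used in \cite{HSX}. Mediated sets were introduced by Reznick \cite{Rez} in the study of sums of squares. Dyadic exponents produced by iterated square roots are familiar from positive polynomial systems \cite{BD}.

Sections 2 and 3 contain the upper and the lower bound of Theorem \ref{t_main}. Section 4 derives relations between the exponents of a general matrix, and Sections 5 and 6 deduce Theorems \ref{t_class} and \ref{t_energy} from them. Section 7 shows that any rule replacing the longest chain of \cite{KR} for non-symmetric matrices has to compute the values of stopping simple stochastic games.

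\section{Upper bound for blocks of unequal size.}

In this section we prove Theorem \ref{t_main}(1). We abbreviate $\Phi(E):=\Phi_n(E,R)$. All powers of $E$ in \eqref{Phi} lie in $(0,1]$, and all powers of $R$ are non-negative. Hence
\begin{equation}
\Phi(E)\ge\min(E,1),\qquad \Phi(\lambda E)\le\lambda\Phi(E)\quad\text{for }\lambda\ge1.
\label{f_Phi_scale}
\end{equation}
The function $\Phi$ enters the proof through the following recursion.

\begin{lemma}\label{l_rec}
For $t\in(0,1]$ define a non-increasing sequence by
\begin{equation}
t_0=t,\qquad t_{i+1}=t_i\max(t_i,\,t/R),
\label{f_rec}
\end{equation}
and put $G(t):=(t_{\ell_-}t_{\ell_+})^{1/2}$. Then $G$ is an increasing bijection of $(0,1]$ with inverse $\Phi$.
\end{lemma}

\pf{Lemma \ref{l_rec}} Put $\delta=t/R$. Let $p$ be the first index with $t^{2^p}\le\delta$, or $p=\infty$ if there is none. Then $t_i=t^{2^i}$ for $i\le p$ and $t_i=t^{2^p}\delta^{i-p}$ for $i\ge p$. The numbers $t^{2^j}\delta^{-j}$ increase up to $j=p$ and do not increase afterwards. Therefore
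\begin{equation*}
t_i=\max_{0\le j\le i}t^{2^j}\delta^{i-j}.
\end{equation*}
For odd $n$ we have $G(t)=t_\ell$, and the term $j=\ell$ equals $t^{1/\theta_n}$. For even $n$ we have $G(t)=\max(t_{\ell_-}\delta^{1/2},t_{\ell_-}^{3/2})$. The second entry is always at least $t^{1/\theta_n}$. It exceeds the first only if $t_{\ell_-}>\delta$, and then it equals $t^{1/\theta_n}$. In both cases
\begin{equation*}
G(t)=\max\left\{t^{1/\theta_n},\ \max_{0\le j\le\ell_-}t^{2^j+\ell-j}R^{j-\ell}\right\}.
\end{equation*}
The inverse of this maximum of increasing functions is the minimum \eqref{Phi} of their inverses.
\done

By uniqueness, the solution of \eqref{VDE} satisfies $m(-\bar z)=-\overline{m(z)}$. Thus $m(i\eta)=iv$ for $\eta>0$, where $v$ is the unique positive solution of
\begin{equation}
1=\eta v_x+\sum_yv_xs_{x,y}v_y,
\label{f_v}
\end{equation}
and
\begin{equation}
\eta v_x=\int\frac{\eta^2}{\eta^2+\lambda^2}\,\mu_x(d\lambda).
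\label{f_poisson}
\end{equation}
Let Assumption \ref{assump} hold and let $\eta\le1$. Denote by $u_k$ the average of $v$ over $I_k$, and put $u_0:=\eta$. For $1\le j\le k\le n$ define
\begin{equation*}
\phi_{k,j}:=\sum_{y\in I_{\hat k}}\sum_{x\in I_j}v_ys_{y,x}v_x,\qquad\phi_{k,0}:=\eta N_ku_{\hat k},\qquad T_k:=N_k-\phi_{k,k}.
\end{equation*}
The next lemma shows that the numbers $\phi_{k,j}$ with $j<k$ form a flow towards $0$. It has a source of strength $\eta N_ku_k$ at $k$, and $T_k$ is the amount passing through $k$.

\begin{lemma}\label{l_flow}
For $1\le k\le n$ we have
\begin{equation}
T_k=\sum_{j=0}^{k-1}\phi_{k,j}=\eta N_ku_k+\sum_{l=k+1}^n\phi_{l,k}.
\label{f_flow}
\end{equation}
Moreover,
\begin{equation}
u_ku_{\hat k}\le C,\qquad\phi_{k,j}\le CN_k\frac{u_j}{u_k}\quad(0\le j<k),\qquad\max_xv_x\le C\max_{0\le j\le n}u_j.
\label{f_flow_bounds}
\end{equation}
\end{lemma}

\pf{Lemma \ref{l_flow}} The rows in $I_{\hat k}$ have non-zero entries only in the columns $I_j$ with $j\le k$. Summing \eqref{f_v} over $I_{\hat k}$ therefore gives $N_k=\sum_{j=0}^k\phi_{k,j}$. The rows in $I_k$ have non-zero entries only in the columns $I_{\hat l}$ with $l\ge k$. Summing \eqref{f_v} over $I_k$ and using the symmetry of $S$ gives $N_k=\eta N_ku_k+\sum_{l\ge k}\phi_{l,k}$. This proves \eqref{f_flow}.

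The first bound in \eqref{f_flow_bounds} follows from $\mathfrak cN_ku_ku_{\hat k}\le\phi_{k,k}\le N_k$. The second follows from the first, since $\phi_{k,j}\le CN_ku_{\hat k}u_j$ for $0\le j<k$. For the third let $U=\max_{0\le j\le n}u_j$. Every index $y$ satisfies $1/v_y\le\eta+\mathfrak C\sum_{j\ge1}u_j\le CU$, so $u_{\hat k}\ge c/U$. For $x\in I_k$ we obtain $v_x\le1/(\mathfrak cu_{\hat k})\le CU$.
\done

\pf{Theorem \ref{t_main}(1)} Take $\eta=E$. The first inequality in \eqref{f_upper} follows from \eqref{f_poisson}. Let $k_0$ maximize $u_k$ over $1\le k\le n$, and put $t:=\eta u_{k_0}\in(0,1]$. By \eqref{f_flow_bounds} we have $\eta v_x\le C\max(t,\eta^2)$, and $\eta^2\le\Phi(\eta)$ by \eqref{f_Phi_scale}. It remains to show that $t\le C\Phi(\eta)$.

\textbf{Step 1. A path along the flow.} As long as $k_i\ge1$, let $k_{i+1}$ be an index $j<k_i$ for which $\phi_{k_i,j}$ is largest. This gives a path $k_0>k_1>\ldots>k_q=0$ with $q\le n$. Put $\tau_i:=\eta u_{k_i}$, so that $\tau_0=t$ and $\tau_q=\eta^2$.

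By \eqref{f_flow} we have $\phi_{k_i,k_{i+1}}\ge T_{k_i}/n$, and also $T_{k_{i+1}}\ge\phi_{k_i,k_{i+1}}$ if $i+1<q$. Hence for $i<q$
\begin{equation*}
T_{k_i}\ge n^{-i}T_{k_0}\ge n^{-i}N_{k_0}t\ge n^{-i}N_{k_i}\frac tR.
\end{equation*}
The source term in \eqref{f_flow} gives in addition $T_{k_i}\ge N_{k_i}\tau_i$. The second bound in \eqref{f_flow_bounds} now yields
\begin{equation}
\frac{\tau_{i+1}}{\tau_i}\ge c\,\frac{T_{k_i}}{N_{k_i}}\ge c\max(\tau_i,\,t/R),\qquad i<q.
\label{f_step}
\end{equation}
Comparing with \eqref{f_rec}, we get by induction $t_i\le C\tau_i$ for all $i\le q$.

\textbf{Step 2. The path ends early or meets its mirror image.} If $q\le\ell_+$, then
\begin{equation*}
t_{\ell_-}t_{\ell_+}\le t_q\le C\tau_q=C\eta^2.
\end{equation*}
Otherwise $k_0,\ldots,k_{\ell_+}$ are $\lfloor n/2\rfloor+1$ distinct elements of $\{1,\ldots,n\}$. Hence $k_i+k_j=n+1$ for some $i\le j\le\ell_+$. For even $n$ necessarily $i<j$, so $i\le\ell_-$ for both parities. The first bound in \eqref{f_flow_bounds} gives
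\begin{equation*}
t_{\ell_-}t_{\ell_+}\le t_it_j\le C\tau_i\tau_j\le C\eta^2.
\end{equation*}
In either case $G(t)\le C\eta$. By Lemma \ref{l_rec} and \eqref{f_Phi_scale}, $t=\Phi(G(t))\le C\Phi(\eta)$.
\done

\begin{rem}\label{rem_dos}
The proof did not use the lower bound on the blocks with $j+k=n$. It also controls the average $w$ of $\eta v_x$ over all indices $x$. Start the path at an index $k_0$ maximizing $N_ku_k$. Then $\tau_0\ge cw$ and $T_{k_i}\ge cwN_{k_i}$ for $i<q$. The first inequality in \eqref{f_step} gives $\eta^2\ge cw^{n+1}$. Thus $w\le C\eta^{\frac2{n+1}}$ for all block sizes.
\end{rem}

\section{Block sizes for which the upper bound is attained.}

In this section we prove Theorem \ref{t_main}(2) and Corollary \ref{cor_geom}. We choose the sizes so that the inequalities \eqref{f_step} can be reversed along the path $n,n-1,\ldots$ The notation of Section 2 is kept.

\begin{prop}\label{prop_lower}
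Let Assumption \ref{assump} hold, and let $1\ge t_0\ge t_1\ge\ldots$ be positive numbers with $t_{\ell_-}t_{\ell_+}=\eta^2$. Suppose that the sizes $M_i:=N_{n-i}$ satisfy $M_0\le\ldots\le M_{\ell_-}$ and
\begin{equation}
M_jt_j\le2M_i\frac{t_{i+1}}{t_i},\qquad0\le j\le i\le\ell_-.
\label{f_sizes}
\end{equation}
Then $\eta u_n\ge ct_0$.
\end{prop}

\pf{Proposition \ref{prop_lower}} Put $\tau_i:=\eta u_{n-i}$ and
\begin{equation*}
\varepsilon:=\min\left\{\frac{\mathfrak c}{4n\mathfrak C},\ \frac1{2\sqrt{\mathfrak C}}\right\}.
\end{equation*}
Suppose that $\tau_0\le\varepsilon t_0$. We show by induction that $\tau_i\le\varepsilon t_i$ for all $i\le\ell_+$, and then derive a contradiction.

Let $i\le\ell_-$, assume $\tau_j\le\varepsilon t_j$ for $j\le i$, and put $k=n-i$. Add the second equality in \eqref{f_flow} over the indices $k,\ldots,n$. The terms $\phi_{l,j}$ with $j\ge k$ cancel, and we find
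\begin{equation}
T_k\le\sum_{l\ge k}\sum_{j<k}\phi_{l,j}=\sum_{j=0}^iM_j\tau_j\le2n\varepsilon N_k\frac{t_{i+1}}{t_i}.
\label{f_T_small}
\end{equation}
In particular $T_k\le N_k/2$. Hence $\mathfrak CN_ku_ku_{\hat k}\ge\phi_{k,k}\ge N_k/2$, that is,
\begin{equation}
u_ku_{\hat k}\ge\frac1{2\mathfrak C}.
\label{f_product}
\end{equation}
If $i<\ell_+$, then $N_{k-1}\ge N_k$. Since $\hat k+(k-1)=n$, Assumption \ref{assump}(3) and \eqref{f_product} give
\begin{equation*}
T_k\ge\phi_{k,k-1}\ge\mathfrak cN_ku_{\hat k}u_{k-1}\ge\frac{\mathfrak c}{2\mathfrak C}N_k\frac{\tau_{i+1}}{\tau_i}.
\end{equation*}
By \eqref{f_T_small} and the choice of $\varepsilon$ we get $\tau_{i+1}/\tau_i\le t_{i+1}/t_i$. This completes the induction.

Now apply \eqref{f_product} with $k=n-\ell_-$, for which $\hat k=n-\ell_+$:
\begin{equation*}
\frac{\eta^2}{2\mathfrak C}\le\tau_{\ell_-}\tau_{\ell_+}\le\varepsilon^2\eta^2\le\frac{\eta^2}{4\mathfrak C}.
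\end{equation*}
This is impossible, so $\tau_0>\varepsilon t_0$.
\done

\pf{Theorem \ref{t_main}(2)} Let $\eta=E/A$, where $A\ge1$ will be chosen below. Define $t_i$ by \eqref{f_rec} with $t=\Phi(\eta)$. By Lemma \ref{l_rec}, $t_{\ell_-}t_{\ell_+}=\eta^2$. For $0\le i\le\ell_-$ set
\begin{equation}
N_{i+1}=N_{n-i}=M_i:=N\left\lfloor\frac{t\,t_i}{t_{i+1}}\right\rfloor=N\left\lfloor\min\left(\frac t{t_i},R\right)\right\rfloor.
\end{equation}
These numbers are non-decreasing in $i$ and lie in $[N,RN]$. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we have $M_jt_j\le Nt\le2M_it_{i+1}/t_i$. So \eqref{f_sizes} holds, and $\eta u_n\ge c\Phi(\eta)$.

Let $\nu$ be the average of $\mu_x$ over $I_n$. By the first part of the theorem and \eqref{f_Phi_scale}, $\nu([-\lambda\eta,\lambda\eta])\le C\lambda\Phi(\eta)$ for all $\lambda\ge1$. Splitting the integral \eqref{f_poisson} dyadically, we obtain
\begin{align*}
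c\,\Phi(\eta)\le\eta u_n&\le\nu([-A\eta,A\eta])+\sum_{j\ge0}\frac{C\,2^{j+1}A\,\Phi(\eta)}{(2^jA)^2}\\
&=\nu([-E,E])+\frac{4C}A\Phi(\eta).
\end{align*}
The constants here do not depend on $A$. Take $A=\max(1,8C/c)$. Then $\nu([-E,E])\ge\frac c2\Phi(\eta)\ge\frac c{2A}\Phi(E)$, which is \eqref{f_lower}.
\done

\pf{Corollary \ref{cor_geom}} The upper bound follows from \eqref{f_upper}, because $\Phi_n(\eta,R)\le\eta^{\theta_n}$ for every $R$. For the lower bound apply Proposition \ref{prop_lower} with $M_i=NL^i$ and $t_i=\eta^{2^i\theta_n}$. We have $t_{\ell_-}t_{\ell_+}=\eta^2$, and $t_{i+1}/t_i=t_i\ge\eta\ge1/L$ for $i\le\ell_-$. Condition \eqref{f_sizes} is clear for $j=i$. For $j<i$ it follows from $M_jt_j\le M_i/L\le M_it_i$.
\done

\section{Relations between the exponents of a non-negative matrix.}

From now on $S$ is a fixed non-negative $n\times n$ matrix, $a\in\mathbb R^n$, and implicit constants may depend on both. We study \eqref{VDEa} near $z=0$. For $\re\zeta>0$ put $v(\zeta):=-im(i\zeta)$. Then $\re v_k>0$ and
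\begin{equation}
\frac1v=\zeta+ia+Sv.
\label{f_va}
\end{equation}

\begin{lemma}\label{l_puiseux}
Each $v_k$ is algebraic and is given near zero by a convergent Puiseux series. It has the form
\begin{equation}
v_k=ib_k+w_k,\qquad w_k=c_k\zeta^{-f_k}(1+o(1)),
\end{equation}
where $f_k\in\mathbb Q\cap[-1,1]$, $\re c_k>0$, $b_k\in\mathbb R$, and $b_k=0$ if $f_k\ge0$. If $|f_k|=1$, then $c_k>0$. If $a=0$, then $b_k=0$ and $c_k>0$ for all $k$.
\end{lemma}

\pf{Lemma \ref{l_puiseux}} By uniqueness, \eqref{f_va} and the inequalities $\re v_k>0$ describe the graph of $v$. By the Tarski--Seidenberg theorem, $\re v_k$ and $\im v_k$ are semialgebraic functions of $\zeta>0$. Hence $(\zeta,v_k(\zeta))$ satisfies a non-trivial polynomial equation for $\zeta>0$, and by analyticity for $\re\zeta>0$. This gives the Puiseux series.

If its leading term is a purely imaginary constant, call this term $ib_k$. Otherwise put $b_k=0$. The leading term $c_k\zeta^{-f_k}$ of the remainder has non-negative real part in the right half-plane, so $|\arg c_k|\le\frac\pi2(1-|f_k|)$. For $f_k\ne0$ this gives the claims about $f_k$ and $c_k$. For $f_k=0$ the number $c_k$ is not purely imaginary by construction. Finally, if $a=0$, then $v(\zeta)$ is positive for $\zeta>0$.
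\done

The following proposition is the goal of this section.

\begin{prop}\label{prop_levels}
Let $f>0$ be one of the exponents $f_1,\ldots,f_n$, and put $f^-:=\max\left(\{0\}\cup\{f_j: f_j<f\}\right)$.
\begin{enumerate}
\item If $f<1$, then $-f\in\{f_1,\ldots,f_n\}$ and $2f\le1+f^-$.
\item If $f<1$ and $a=0$, then for some $h>0$ both $f-h$ and $-(f+h)$ belong to $\{-1,f_1,\ldots,f_n\}$.
\item If $f=1$, then $v_k(\zeta)=c_k/\zeta+O(|\zeta|^{-f^-})$ for every $k$ with $f_k=1$.
\end{enumerate}
\end{prop}

Without symmetry there is no exact identity like \eqref{f_flow}. We use an asymptotic one instead.

\begin{lemma}\label{l_balance}
Let $P$ be an irreducible stochastic matrix on a finite set $K$, with stationary distribution $\omega$, and let $\chi\in\{-1,1\}^K$. Suppose that $y(\eta),\epsilon(\eta)\in\mathbb C^K$ satisfy $y_k\to1$ as $\eta\to0$ and
\begin{equation}
y_k^{\chi_k}=\sum_jP_{k,j}\,y_j^{\chi_k}+\epsilon_k,\qquad k\in K.
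\label{f_y}
\end{equation}
Then $\sum_k\omega_k\chi_k\epsilon_k=o(\|\epsilon\|)$.
\end{lemma}

\pf{Lemma \ref{l_balance}} Fix $k_0\in K$ and write $y_k=y_{k_0}(1+\xi_k)$. Then $\xi\to0$ and $\xi_{k_0}=0$. Dividing \eqref{f_y} by $y_{k_0}^{\chi_k}$ and expanding, we get
\begin{equation*}
\left((I-P)\xi\right)_k=\chi_k\epsilon_k(1+o(1))+O(\|\xi\|^2).
\end{equation*}
The kernel of $I-P$ consists of the constant vectors, so $I-P$ is injective on the subspace $\xi_{k_0}=0$. Hence $\|\xi\|=O(\|\epsilon\|)$, and the quadratic term is $o(\|\epsilon\|)$. Multiply by $\omega_k$, sum over $k$ and use $\omega(I-P)=0$.
\done

\pf{Proposition \ref{prop_levels}} We take $\zeta=\eta>0$ and let $\eta\to0$.

\textbf{Step 1. Leading terms.} Add an index $0$ with $w_0=\eta$, $c_0=1$, $f_0=-1$ and $s_{k,0}=1$ for $k\ge1$. Then \eqref{f_va} reads
\begin{equation*}
\frac1{v_k}=i\beta_k+g_k,\qquad g_k:=\sum_{j=0}^ns_{k,j}w_j,\qquad\beta_k:=a_k+\sum_{j=1}^ns_{k,j}b_j.
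\end{equation*}
Let $e_k:=\max\{f_j:s_{k,j}>0\}$. Draw an arrow $k\to j$ if $s_{k,j}>0$ and $f_j=e_k$. Put
\begin{equation*}
d_k:=\sum_{j:\,k\to j}s_{k,j}c_j,\qquad r_k:=\sum_{j:\,f_j<e_k}s_{k,j}w_j.
\end{equation*}
Since all $\re c_j>0$, we have $\re d_k>0$ and $g_k=d_k\eta^{-e_k}(1+o(1))$.

Suppose that $f_k>0$ or $b_k\neq0$. Then $1/v_k$ has a finite limit with zero real part, so $\re g_k\to0$. This forces $e_k<0$, and therefore $g_k\to0$ and $i\beta_k=\lim1/v_k$. It follows that each index $k\ge1$ with $f_k\ne0$ is of one of three types:
\begin{equation*}
\begin{array}{llll}
\text{(I)}&f_k>0:&1/w_k=g_k,&e_k=-f_k,\quad d_k=1/c_k;\\[3pt]
\text{(II)}&f_k<0,\ b_k\ne0:&w_k=b_k^2g_k+O(|w_k|^2),&e_k=f_k,\quad d_k=c_k/b_k^2;\\[3pt]
\text{(III)}&f_k<0,\ b_k=0:&1/w_k=i\beta_k+g_k,&e_k=-f_k,\quad d_k=1/c_k.
\end{array}
\end{equation*}
In (II) we expanded $g_k=(ib_k+w_k)^{-1}-(ib_k)^{-1}$. Line (I) shows that $-f\in\{f_1,\ldots,f_n\}$ if $f<1$.

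Let $W:=\{k\in\{0,\ldots,n\}:|f_k|=f\}$. All arrows starting in $W\setminus\{0\}$ end in $W$. For $k\in W$ define
\begin{equation*}
y_k:=\frac{w_k}{c_k\eta^f}\quad\text{if }f_k<0,\qquad y_k:=\frac{c_k\eta^{-f}}{w_k}\quad\text{if }f_k>0,
\end{equation*}
so that $y_k\to1$. Let $P_{k,j}:=s_{k,j}c_j/d_k$ if $k\to j$, and $P_{k,j}:=0$ otherwise. The rows of $P$ sum to one. Set $\chi_k=1$ for types (I) and (II), and $\chi_k=-1$ for type (III). For $k\in W\setminus\{0\}$ the three equations above take the form \eqref{f_y}, with
\begin{equation}
\epsilon_k=\begin{cases}
r_k\eta^{-f}/d_k&\text{for type (I)},\\
r_k\eta^{-f}/d_k+O(\eta^f)&\text{for type (II)},\\
(r_k+i\beta_k)\eta^f/d_k=O(\eta^{f-f^-})&\text{for type (III)}.
\end{cases}
\label{f_eps}
\end{equation}

\textbf{Step 2. A closed class.} Let $f<1$, so that $0\notin W$. Choose a strongly connected component $K$ of the graph of arrows on $W$ from which no arrow leaves. We claim that $P$ is stochastic on $K$.

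Put $\gamma_k=c_k$ if $f_k<0$ and $\gamma_k=1/c_k$ if $f_k>0$. These numbers lie in the open right half-plane. For types (I) and (II), $\gamma_k$ is a linear combination with positive coefficients of the $\gamma_j$ with $k\to j$. For type (III) the same holds for the reciprocals. So if $\arg\gamma_k$ is maximal over $K$, then $\arg\gamma_j=\arg\gamma_k$ whenever $k\to j$. By strong connectivity $\arg\gamma_k$ is a constant $\alpha$ on $K$. Hence $P_{k,j}>0$ for every arrow in $K$, which proves the claim.

Put $K^\pm:=\{k\in K:\chi_k=\pm1\}$. Note that $\arg d_k=\alpha$ for $k\in K^+$. Lemma \ref{l_balance} gives
\begin{equation}
\sum_{k\in K^+}\omega_k\epsilon_k-\sum_{k\in K^-}\omega_k\epsilon_k=o\left(\max_{k\in K}|\epsilon_k|\right),\qquad\text{with all }\omega_k>0.
\label{f_balance}
\end{equation}

\textbf{Step 3. Statements (1) and (2).} Arrows from type (III) end in type (I), so $K^+$ is non-empty. Each $r_k$ with $k\in K$ contains the term $w_0=\eta$. Let $-(f+h)$ be the largest exponent $f_j$ that appears with a positive coefficient in some $r_k$, $k\in K^+$. Then $0<h\le1-f$. All $c_j$ have positive real part, and all $d_k$ with $k\in K^+$ have the same argument. Therefore the leading terms of
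\begin{equation*}
\sum_{k\in K^+}\omega_kr_k\eta^{-f}/d_k
\end{equation*}
do not cancel. The modulus of this sum has exact order $\eta^h$, and each summand is $O(\eta^h)$.

By \eqref{f_eps}, all other contributions to \eqref{f_balance} are $O(\eta^{f-f^-})$. If $h<f-f^-$, the left side of \eqref{f_balance} has exact order $\eta^h$ while the right side is $o(\eta^h)$. Hence $f-f^-\le h\le1-f$, which proves (1).

Now let $a=0$. Then type (II) does not occur, all $\beta_k$ vanish, and $\epsilon_k>0$ on $K$. Arrows from type (I) end in type (III), so $K^-$ is non-empty. Let $f-h'$ be the largest exponent that appears with a positive coefficient in some $r_k$, $k\in K^-$. The two sums in \eqref{f_balance} have exact orders $\eta^h$ and $\eta^{h'}$, and the right side is $o(\eta^{\min(h,h')})$. Hence $h=h'$, which proves (2).

\textbf{Step 4. Statement (3).} Let $f=1$. Now $0\in W$ and $y_0=1$. By Lemma \ref{l_puiseux}, $c_j>0$ on $W$, so $P_{k,j}\ge0$ for $k\in W\setminus\{0\}$. Indices of types (I) and (II) have $e_k=-1$. Thus they have an arrow to $0$ and $r_k=0$. Indices of type (III) have an arrow to type (I). Consequently the restriction $P'$ of $P$ to $W\setminus\{0\}$ has spectral radius less than one, and $\epsilon=O(\eta^{1-f^-})$ by \eqref{f_eps}.

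Write $y_k=1+\xi_k$ in \eqref{f_y}. This gives $(I-P')\xi=O(\eta^{1-f^-})+O(\|\xi\|^2)$, so $\xi=O(\eta^{1-f^-})$. For $f_k=1$ we obtain $v_k-c_k/\eta=O(\eta^{-f^-})$. The left side is a convergent Puiseux series, so the bound extends to complex $\zeta$.
\done

\section{Staircases with prescribed exponents and proof of Theorem \ref{t_class}.}

In this section $a=0$. All terms of \eqref{f_va} are then positive for $\zeta>0$, so
\begin{equation}
-f_k=\max\left(\{-1\}\cup\{f_j:1\le j\le n,\ s_{k,j}>0\}\right).
\label{f_max}
\end{equation}
The constructions below rest on an explicit formula for a pair of equations.

\begin{lemma}\label{l_pair}
Let $p,p'>0$ and $\psi(s):=\frac12(\sqrt{s^2+4}-s)$. Positive numbers $v,v'$ satisfy $1/v=p+v'$ and $1/v'=p'+v$ if and only if
\begin{equation*}
v=\sqrt{p'/p}\;\psi\big(\sqrt{pp'}\big),\qquad v'=\sqrt{p/p'}\;\psi\big(\sqrt{pp'}\big).
\end{equation*}
\end{lemma}

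\pf{Lemma \ref{l_pair}} The equations say that $pv=p'v'=1-vv'$. Equivalently, $pv=p'v'$ and $X=\sqrt{vv'}$ solves $X^2+\sqrt{pp'}X=1$. The positive root is $\psi(\sqrt{pp'})$.
\done

\pf{Theorem \ref{t_class}} \textbf{(1)} Let $F=\{f_1,\ldots,f_n\}\cap(-1,1)$. By \eqref{f_max}, $F$ is symmetric. For positive $f\in F$, Proposition \ref{prop_levels}(2) and symmetry give $f\pm h\in F\cup\{-1,1\}$. The negative points of $F$ are handled by reflection, and $0$ is the midpoint of $-1$ and $1$.

\textbf{(2)} Write the given set as $F=\{f_1<\ldots<f_n\}$ and put $f_0=-1$, $f_{n+1}=1$. Then $f_{\hat k}=-f_k$ for $0\le k\le n+1$. For $1\le k\le n$ choose $h_k>0$ with $f_k\pm h_k\in F\cup\{-1,1\}$, in such a way that $h_{\hat k}=h_k$. Define an index $j(k)$ by
\begin{equation*}
f_{j(k)}=-f_k-h_k,\qquad\text{so that}\quad0\le j(k)<\hat k.
\end{equation*}
Let row $k$ of $S$ have a one in column $\hat k$, a one in column $j(k)$ if $j(k)\ne0$, and zeros elsewhere. This matrix has the required shape. At $\zeta=\eta>0$ the equation reads $1/v_k=p_k+v_{\hat k}$, where $p_k=\eta+v_{j(k)}$ if $j(k)\ne0$ and $p_k=\eta$ otherwise. By Lemma \ref{l_pair}, which also covers $k=\hat k$, this is equivalent to
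\begin{equation}
v_k=\sqrt{p_{\hat k}/p_k}\;\psi\big(\sqrt{p_kp_{\hat k}}\big),\qquad1\le k\le n.
\label{f_pairs}
\end{equation}

We look for a solution of the form $v_k=\eta^{-f_k}e^{y_k}$, with $y$ in the closed unit ball of $\mathbb R^n$, and set $y_0=y_{n+1}=0$. Uniformly in this ball,
\begin{equation*}
p_k=\eta^{f_k+h_k}e^{y_{j(k)}}(1+o(1)),\qquad p_kp_{\hat k}=O(\eta^{2h_k}).
\end{equation*}
Since $\psi(0)=1$, taking logarithms turns \eqref{f_pairs} into
\begin{equation*}
y=By+\Delta(y,\eta),\qquad(By)_k:=\tfrac12\left(y_{j(\hat k)}-y_{j(k)}\right).
\end{equation*}
Here $\Delta$ is continuous in $y$ and tends to zero uniformly as $\eta\to0$.

The matrix $I-B$ is invertible. Indeed, $y=By$ implies $y_{\hat k}=-y_k$, and hence
\begin{equation*}
y_k=\tfrac12\left(y_{j(\hat k)}+y_{n+1-j(k)}\right),\qquad j(\hat k)<k.
\end{equation*}
If $|y_k|$ is maximal at some $k\in\{1,\ldots,n\}$, it is therefore also maximal at a smaller index. Repeating this we reach the index $0$, so $y=0$.

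For small $\eta$ the map $y\mapsto(I-B)^{-1}\Delta(y,\eta)$ sends the unit ball into a ball of radius $o(1)$. By Brouwer's theorem it has a fixed point. By uniqueness the corresponding positive vector $v$ is the solution of the equation, and $v_k=\eta^{-f_k}(1+o(1))$.
\done

\section{The largest exponent: proofs of Corollary \ref{cor_degree} and Theorem \ref{t_energy}.}

We first solve the extremal problem for mediated sets.

\begin{lemma}\label{l_extremal}
Every point of a symmetric mediated set with at most $n$ points is at most $1-\theta_n$. Some symmetric mediated set with exactly $n$ points contains $1-\theta_n$.
\end{lemma}

\pf{Lemma \ref{l_extremal}} Let $x_1<\ldots<x_r$ be the positive points of the set $F$. We may assume $r\ge1$. Each $x_i$ is the midpoint of a smaller point of $F\cup\{-1\}$ and a point not exceeding $1$. For $i\ge2$ the smaller point is at most $x_{i-1}$, so $1-x_i\ge\frac12(1-x_{i-1})$. For $i=1$ it is at most $0$, so $1-x_1\ge\frac12$. If $0\notin F$, it is at most $-x_1$, so $1-x_1\ge\frac23$.

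Thus $1-x_r\ge2^{-r}=\theta_{2r+1}$ if $0\in F$, and $1-x_r\ge\frac23\,2^{1-r}=\theta_{2r}$ otherwise. In both cases $1-x_r\ge\theta_{|F|}\ge\theta_n$.

For the second claim take the points $\pm(1-\theta_j)$ with $1\le j\le n$ and $j\equiv n\pmod2$. There are $n$ of them. They form a mediated set because $\theta_{j+2}=\theta_j/2$ and because $\{0\}$ and $\{-\frac13,\frac13\}$ are mediated.
\done

\pf{Corollary \ref{cor_degree}} There is no atom at zero, so all $f_k<1$. By \eqref{f_max} also all $f_k>-1$. The Puiseux series converge up to the real axis, so \eqref{f_exponents} gives
\begin{equation*}
\rho_k(E)=\frac{c_k}\pi\cos\left(\frac{\pi f_k}2\right)|E|^{-f_k}(1+o(1)).
\end{equation*}
This proves the first claim. The second follows from Theorem \ref{t_class} and Lemma \ref{l_extremal}.

The set $F$ of exponents is symmetric, so $\sigma\ge0$. Suppose $\sigma>0$. As the largest point of $F$, it can only be the midpoint of $1$ and $2\sigma-1$. Hence $2\sigma-1\in F$, so $2\sigma-1\ge-\sigma$ and $\sigma\ge\frac13$.

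Conversely, let $\frac13\le\frac pq<1$ with $p,q\in\mathbb N$, and take $F=\{j/q:j\in\mathbb Z,\ |j|\le p\}$. The inner points of $F$ are midpoints of their neighbours. The point $p/q$ is the midpoint of $1$ and $(2p-q)/q\in F$, and $-p/q$ is handled by reflection. By Theorem \ref{t_class}(2) the value $\sigma=p/q$ occurs. The value $\sigma=0$ comes from $F=\{0\}$.
\done

\pf{Theorem \ref{t_energy}} Shifting $a$, we may assume $E_0=0$.

\textbf{Part 1. The bound.} Let $x_1<\ldots<x_r$ be the distinct exponents in $(0,1)$, and put $x_0=0$. We have $\pi\rho_k(E)=\re v_k(-iE)$ for small $E\neq0$. If $f_k<1$, this is $O(|E|^{-x_r})$ by Lemma \ref{l_puiseux}. If $f_k=1$, the same bound follows from Proposition \ref{prop_levels}(3), because $c_k/\zeta$ is purely imaginary at $\zeta=-iE$.

By Proposition \ref{prop_levels}(1), the numbers $-x_1,\ldots,-x_r$ are exponents as well, so $2r\le n$. The same statement gives $1-x_i\ge\frac12(1-x_{i-1})$ for $i\ge1$. Hence $1-x_r\ge2^{-\lfloor n/2\rfloor}$. If $a=0$, then $1-x_r\ge\theta_n$ by Theorem \ref{t_class}(1) and Lemma \ref{l_extremal}.

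\textbf{Part 2. Optimality.} Corollary \ref{cor_degree} shows that $\theta_n$ is optimal for $a=0$. This also settles the general case for odd $n$, since then $\theta_n=2^{-\lfloor n/2\rfloor}$.

Let $n=2r$. Let $S$ have ones on the anti-diagonal and at the positions $(k,n-k)$ with $k<r$, and zeros elsewhere. Put $a_r=-1$ and $a_k=0$ for $k\ne r$. For $1\le j\le r$ the equations with indices $r+j$ and $r+1-j$ are
\begin{equation*}
-\frac1{m_{r+j}}=z+m_{r+1-j},\qquad-\frac1{m_{r+1-j}}=q_j+m_{r+j},
\end{equation*}
where $q_1=z+1$ and $q_j=z+m_{r+j-1}$ for $j\ge2$. They imply $zm_{r+j}=q_jm_{r+1-j}$. Hence $X_j:=zm_{r+j}$ satisfies
\begin{equation*}
X_j^2=-zq_j(1+X_j),\qquad zq_1=z+z^2,\qquad zq_j=z^2+X_{j-1}\quad(j\ge2).
\end{equation*}
Both roots of this quadratic equation tend to zero when $zq_j\to0$. By induction $|X_j|=|z|^{2^{-j}}(1+o(1))$, so $f_n=1-2^{-r}$. By Lemma \ref{l_puiseux},
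\begin{equation*}
\left(\rho_n(E)+\rho_n(-E)\right)|E|^{f_n}\to\frac2\pi\cos\left(\frac{\pi f_n}2\right)\re c_n>0,\qquad E\to0.
\end{equation*}
So the bound is attained on at least one side of zero.
\done

\section{Exponents and simple stochastic games.}

A simple stochastic game is a finite directed graph with two sinks, labelled $0$ and $1$. Every other vertex has two successors and is a max, a min or an average vertex. The next vertex is chosen by one player at max vertices, by the other at min vertices, and by a fair coin at average vertices. The game is \emph{stopping} if a sink is reached almost surely however the players act.

We use the following fact, see \cite{Con}. The values of a stopping game form the unique function from the vertices to $[0,1]$ that equals the label at each sink and, at every other vertex, equals the maximum, the minimum or the average of its values at the two successors, according to the type of the vertex.

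\begin{prop}\label{prop_games}
From a stopping simple stochastic game with $q$ vertices one can construct in polynomial time a matrix $S$ of size at most $5q$, with entries in $\{0,1\}$, with the following property. Every vertex $x$ is an index of $S$, and its value is $(1+f_x)/2$, where $f_x$ is the exponent in \eqref{f_exponents}.
\end{prop}

\pf{Proposition \ref{prop_games}} We say that an index \emph{reads} the columns in which its row has a one. For each vertex $x$ introduce indices $x$ and $x^*$, where $x^*$ reads only $x$. By \eqref{f_max}, $f_{x^*}=-f_x$. The sink $1$ reads nothing, so its exponent is $1$. The sink $0$ reads the sink $1$, so its exponent is $-1$.

Let $x$ have successors $y_1,y_2$, and let $\alpha\le\beta$ be the numbers $f_{y_1},f_{y_2}$ in increasing order. Introduce an index $x^+$ that reads $y_1,y_2$ and an index $x^-$ that reads $y_1^*,y_2^*$. By \eqref{f_max}, $f_{x^+}=-\beta$ and $f_{x^-}=\alpha$.

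If $x$ is a min vertex, it reads $y_1^*,y_2^*$, and $f_x=\alpha$. If $x$ is a max vertex, it reads $x^+$, and $f_x=\beta$. If $x$ is an average vertex, introduce one more index $x'$. Let $x$ read $x',x^+$ and let $x'$ read $x,x^-$. Lemma \ref{l_pair} applies with $p=\eta+v_{x^+}$ of order $\eta^\beta$ and $p'=\eta+v_{x^-}$ of order $\eta^{-\alpha}$. The product $pp'$ is bounded, so $v_x$ has the order of $\sqrt{p'/p}$. Thus $f_x=(\alpha+\beta)/2$.

The numbers $(1+f_x)/2\in[0,1]$ therefore satisfy the equations that characterize the values of the game.
\done

\end{document}
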